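# A nearly linear time TVL1-L2 minimization algorithm for arbitrary partial Fourier data

Claude

*Autonomous unpublished manuscript*

***Abstract*—The TVL1-L2 model reconstructs an image from partial Fourier data by minimizing the sum of total variation, a wavelet ℓ₁ norm and a least squares term. Splitting methods spend only a few fast Fourier transforms (FFTs) per iteration, but the number of iterations can grow with the number $N$ of pixels. We give a randomized algorithm that reaches relative error $\epsilon$ in the objective in $N\epsilon^{-1}\log^{O(1)}(N/\epsilon)$ exact arithmetic operations, for the Haar basis and periodic square images whose side is a power of two. The bound holds for every sampling mask, all data and all weights, and assumes neither sparsity nor a restricted isometry. It extends to cosine transform data and to periodic deblurring. For off-grid samples and band-limited coil sensitivities, with the point spread function and backprojected data given, it holds with an extra factor that depends on the weights and the optimal value. The algorithm applies shrinkage greedily, one block at a time, and updates the gradient by sparse FFTs. In contrast, the penalty method RecPF can need order $N/\log N$ iterations to come within a factor of two, under any continuation schedule.**

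***Index Terms*—compressive sensing, total variation, MRI reconstruction, sparse Fourier transform, greedy coordinate descent, computational complexity.**

## I. Introduction

Let $u$ be an $n\times n$ image with $N=n^2$ pixels, and let $\hat u$ be its unitary discrete Fourier transform. Suppose that measurements $f_\xi$ of $\hat u(\xi)$ are available on a set $\Omega$ of frequencies, called the mask. A standard reconstruction in magnetic resonance imaging (MRI) [17], [22] solves the TVL1-L2 model

$$\min_u\ \sum_i\|D_iu\|+\tau\|\Psi^\top u\|_1+\frac\lambda2\sum_{\xi\in\Omega}|\hat u(\xi)-f_\xi|^2. \tag{1}$$

Here $D_iu$ holds the two periodic forward differences at pixel $i$, the first sum is the total variation $\mathrm{TV}(u)$, and $\Psi$ is a wavelet basis.

Yang, Zhang and Yin [22] proposed for (1) the algorithm RecPF. It alternates shrinkage with a least squares step that the FFT diagonalizes, and it gradually increases a penalty parameter. One iteration costs $O(N\log N)$ operations. Their convergence theory concerns a fixed problem and a fixed penalty, and does not bound the number of iterations in terms of $N$.

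We ask whether the whole problem can be solved for about the price of one iteration. For an objective $E\ge0$ with minimum $E^*$, call $u$ an *$\epsilon$-solution* if $E(u)\le(1+\epsilon)E^*$. We show that, up to logarithmic factors, an $\epsilon$-solution costs $1/\epsilon$ FFTs.

### A. Solvers and their costs

Smoothing and acceleration [18], [1], [2], combined with the FFT step of RecPF, give an $\epsilon$-solution in about $\sqrt N/\epsilon$ iterations, or $N^{3/2}/\epsilon$ operations. The factor $\sqrt N$ is the price of treating an $\ell_1$ problem in Euclidean geometry. Reweighting methods need about $N^{1/3}$ least squares solves for fixed $\epsilon$ [4], but the FFT does not diagonalize the weighted systems.

For $\ell_2$-$\ell_1$ matrix games, Karmarkar, O'Carroll and Sidford [13] reach accuracy $\delta$ with about $\delta^{-2/3}$ matrix-vector products. This is optimal for deterministic black-box methods [14]. At the accuracy $\delta=\epsilon/\sqrt N$ that corresponds to our problem, it still amounts to $N^{1/3}$ products for fixed $\epsilon$.

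Better rates are known under additional structure. Examples are random measurements of structured signals [19], network flows [21], and denoising of a fixed image on finer and finer grids [11]. For TV reconstruction from random Fourier samples, an asymptotic linear rate of the alternating direction method is given in [7]. We know of no published bound for (1) that is nearly linear in $N$ for every mask.

### B. Main results

Let $n$ be a power of two, $\mathbb G=\mathbb Z_n^d$ and $N=n^d$. Frequencies are taken in $(-n/2,n/2]^d$. A unit vector $\psi\in\mathbb C^{\mathbb G}$ is a *generator of stride $a$*, where $a$ divides $n$, if

$$|\hat\psi(\xi)|\le C_0\,(n/a+|\xi|_\infty)^{-d/2}\quad\text{for all }\xi. \tag{2}$$

An orthonormal basis is *admissible* if it consists of the translates $\psi(\cdot-x)$, $x\in a\mathbb G$, of $O(\log N)$ generators.

The pixel basis is admissible. So is the Haar basis for $d=2$, which is the basis used in [22]. Indeed, a Haar function on a square of side $a$ has $\ell_1$ norm $a$, and its differences in either direction have $\ell_1$ norm at most $4$. Hence $|\hat\psi(\xi)|\le\min\{a/n,1/|\xi|_\infty\}$. This is the Fourier–wavelet coherence estimate familiar from [15].

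Given filters $h_l$, offsets $b_l$ and admissible bases $\Psi_l$, $l=1,\dots,l_0$, put

$$H(u)=\big(\Psi_l^\top(h_l*u-b_l)\big)_{l\le l_0},\qquad g(u)=\frac12\sum_\xi\lambda_\xi|\hat u(\xi)-f_\xi|^2. \tag{3}$$

Convolution is periodic, $\lambda_\xi\in[0,\infty]$, and an infinite weight imposes an equality. The coordinates of $w=H(u)$ are partitioned in any way into $M$ blocks $w_i$ of bounded size, and $\|w\|_1=\sum_i\|w_i\|$. We regard $d$, $l_0$, $C_0$ and the block size as constants.

**Theorem 1.1.** *Let $E(u)=\|H(u)\|_1+g(u)$ on $\mathbb C^{\mathbb G}$, with $n$ a power of two and admissible bases $\Psi_l$. For all filters, offsets, weights and data, and all $\epsilon\in(0,1)$, a randomized algorithm finds an $\epsilon$-solution, with probability at least $1-1/N$, in*

$$N\epsilon^{-1}\log^{O(1)}(N/\epsilon)$$

*operations. In particular, this holds for (1) with the Haar basis, every mask $\Omega$, every $\tau\ge0$ and every $\lambda\in(0,\infty]$.*

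The theorem also covers basis pursuit in an admissible basis, and TV deblurring with any periodic kernel and an $\ell_2$ or $\ell_1$ data term. Real images and discrete cosine transform (DCT) data are treated in Section IV-A.

A limitation of RecPF noted in [22] is that the measurement transform must diagonalize the finite differences. Our second result does not require this. Let $d=2$. For arbitrary frequencies $\omega_j\in\mathbb R^2$ and weights $\rho_j\ge0$, define

$$(F_\omega u)_j=\rho_j\sum_{x\in[0,n)^2}u(x)e^{-2\pi i\omega_j\cdot x},\qquad A_0u=\big(F_\omega(S_cu)\big)_c.$$

The coil sensitivities $S_c$ are trigonometric polynomials of period $4n$. Their number and their degrees are at most $\log^{O(1)}N$. We normalize so that $\|F_\omega\|\le1$ and $\sum_c|S_c|^2\le1$ on $\mathbb Z^2$. The point spread function is $\kappa(x)=\sum_j\rho_j^2e^{2\pi i\omega_j\cdot x}$.

**Theorem 1.2.** *Let $n$ be a power of two, $\Psi$ the Haar basis, $0<\tau,\lambda<\infty$, and $A_0$ as above. For complex images let*

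$$E(u)=\mathrm{TV}(u)+\tau\|\Psi^\top u\|_1+\frac\lambda2\|A_0u-f\|^2,\qquad \chi=\frac{\lambda E^*}{\tau^2N}.$$

*Given the $S_c$, the values of $\kappa$ on $[-2n,2n)^2$, $A_0^\top f$ and $\|f\|$, a randomized algorithm finds an $\epsilon$-solution, with probability at least $1-1/N$, in $N\sqrt{1+\chi}\,\epsilon^{-1}\log^{O(1)}(N(1+\chi)/\epsilon)$ operations.*

The starting point is that greedy coordinate descent [16] converges at a rate governed by $\ell_1$ geometry [12]. For our subproblems it needs about $N$ steps. However, each step changes the entire gradient, so a direct implementation takes quadratic time.

We obtain the progress of $N$ greedy steps in nearly linear time. After $k$ steps, the Fourier transform of the change in the gradient is explicitly known at every frequency, whatever the mask. A sparse FFT therefore finds the large entries of this change in about $k$ operations, with an error controlled by the curvature of the objective along the $k$ steps. If the curvature is small, the approximation is accurate enough for $k$ more steps. If it is large, then halving the steps already taken gives all the decrease expected from $2k$ steps.

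Several ingredients are borrowed. The sparse FFT uses the hashing and phase decoding of [8], [9], [10] and gridding as in [5]. Maintaining an approximate vector by detecting large changes on dyadic time scales is familiar from interior point methods [3]. The outer loop is the proximal method of multipliers [20] with a Bregman distance [6]. What we add is the recursion just described and its application to these models.

### C. Notation

The superscript $\top$ is the conjugate transpose, $\langle v,w\rangle=\operatorname{Re}v^\top w$, and $\|\cdot\|$ is the Euclidean norm. For block vectors, $\|w\|_\infty=\max_i\|w_i\|$ and $\|w\|_Q^2=\langle w,Qw\rangle$. We write $e(t)=e^{2\pi it}$ and $\tilde u(\xi)=\sum_xu(x)e(-\xi\cdot x/n)=\sqrt N\hat u(\xi)$. Note that $M=\Theta(N)$.

An operation is an exact arithmetic operation, comparison, elementary function evaluation, memory access or draw of a random integer. The symbol $\tilde O$ hides a fixed power of $\log(N\mu/\epsilon)$, where $\mu$ is defined in (6).

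Our randomized subroutine fails with probability $\delta$ at a cost polylogarithmic in $1/\delta$. Its $i$th call uses fresh randomness and $\delta\le1/(2Ni^2)$. All calls then succeed with probability at least $1-1/N$, and we argue on this event.

### D. Organization

Section II describes the algorithm. Section III analyzes it and proves Theorem 1.1. Section IV treats other data, proves Theorem 1.2 and gives the lower bound for RecPF. Section V concludes, and two longer proofs appear in the appendices.

## II. Basic algorithm

### A. Splitting and multipliers

To treat both theorems together, consider

$$E(u)=\|H(u)\|_1+g(u)+\frac\alpha2\|AH(u)-y\|^2, \tag{4}$$

where $\alpha\ge0$ and $\|A\|\le1$. We assume that $A^\top y$ and $\|y\|$ are known and that $A^\top A$ can be applied in $\tilde O(N)$ operations. We also assume that, for $\Delta$ with at most $k$ nonzero blocks, a randomized subroutine computes in $\tilde O(k)$ operations a sparse vector $v$ with

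$$\|v-A^\top A\Delta\|_\infty\le\|A\Delta\|/\sqrt k+\|\Delta\|_1/k. \tag{5}$$

For Theorem 1.1 we take $\alpha=0$ and $A=0$. A minimizer $u^*$ exists because $E$ is lower semicontinuous and coercive in the Fourier coefficients on which it depends.

Let $u_0$ satisfy $0<E(u_0)<\infty$. Divide $u,b_l,f_\xi,y$ by $E(u_0)$, and multiply $\lambda_\xi,\alpha$ by $E(u_0)$. After this scaling $E(u_0)=1$. Set

$$\mu=\sqrt{1+\alpha/M},\qquad\beta=\mu M,\qquad L=3\beta. \tag{6}$$

As in [22], we introduce auxiliary variables. Minimizing (4) is equivalent to minimizing $P$ subject to $c=0$, where

$$P(w,u,r)=\|w\|_1+g(u)+\frac\alpha2\|r-y\|^2,\qquad c(w,u,r)=\big(w-H(u);\,Aw-r\big).$$

Define

$$\phi(w)=\sum_i\int_0^{\|w_i\|}\log(1+Mt)\,dt,\qquad B(v,w)=\phi(v)-\phi(w)-\langle\nabla\phi(w),v-w\rangle.$$

The eigenvalues of the $i$th block of $\nabla^2\phi$ are $M/(1+M\|w_i\|)$ and $\log(1+M\|w_i\|)/\|w_i\|$. Both lie between $1/(\|w_i\|+1/M)$ and $M$. By the Cauchy–Schwarz inequality,

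$$\|v-w\|_1^2\le2B(v,w)\,(\|v\|_1+\|w\|_1+1). \tag{7}$$

Since $\|v\|_1+\|w\|_1\le\|v-w\|_1+2\min\{\|v\|_1,\|w\|_1\}$, it follows that

$$\|v-w\|_1\le4B(v,w)+2\min\{\|v\|_1,\|w\|_1\}+1. \tag{8}$$

Given a multiplier $p_{t-1}$ and an iterate $w_{t-1}$, let

$$q_t(w)=\min_{u,r}\Big\{g(u)+\frac\alpha2\|r-y\|^2+\frac\beta2\big\|c(w,u,r)+p_{t-1}/\beta\big\|^2\Big\}, \tag{9}$$

$$\Phi_t(w)=\|w\|_1+q_t(w)+\mu B(w,w_{t-1}). \tag{10}$$

**Algorithm 1:** Input $u_0$ and $T$. Initialize $w_0=H(u_0)$, $r_0=Aw_0$ and $p_0=0$.

**For** $t=1,\dots,T$, **Do**

1) By Algorithm 3 below, find $w_t$ such that some $e_t\in\partial\Phi_t(w_t)$ has $\|e_t\|_\infty\le1/(16T)$.
2) Let $(u_t,r_t)$ attain the minimum in (9) for $w=w_t$.
3) Set $p_t=p_{t-1}+\beta\,c(w_t,u_t,r_t)$.

**End Do.** Output $(u_1+\dots+u_T)/T$.

The minimization over $u$ in (9) is the least squares step of RecPF, and it separates over frequencies. Write $\mathbf\Psi=\operatorname{diag}(\Psi_l)$ and $K(\xi)=(\tilde h_l(\xi))_l$. Then $q_t$ is a nonnegative quadratic function with Hessian

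$$Q=\beta\,\mathbf\Psi^\top C\mathbf\Psi+\frac{\alpha\beta}{\alpha+\beta}A^\top A, \tag{11}$$

where $C$ is the Fourier multiplier with matrix symbol

$$C(\xi)=I-\frac{\beta K(\xi)K(\xi)^\top}{\lambda_\xi+\beta\|K(\xi)\|^2}.$$

The fraction is read as zero if $K(\xi)=0$ or $\lambda_\xi=\infty$. For every mask and all weights, $0\preceq C\preceq I$. Hence $Q\preceq2\beta I$, and the smooth part of $\Phi_t$ has an $L$-Lipschitz gradient.

Applying $\mathbf\Psi$ or $\mathbf\Psi^\top$ takes one convolution per generator. The variable $r$ and the second part of $p$ are needed only through their images under $A^\top$, which can be updated from $A^\top Aw$ and $A^\top y$. Thus Steps 2 and 3, and each exact evaluation of $\nabla q_t$ or $E$, cost $\tilde O(N)$.

### B. Sparse products with the Hessian

**Lemma 2.1.** *Let $\psi$ be a generator of stride $a$. Suppose that $\hat\psi$ and $\log^{O(1)}N$ tables $T_\nu(\xi)$, with entries of modulus at most $N^{O(1)}$, are stored. Given functions $\Delta_\nu$ on $\mathbb G$ with at most $k$ nonzero values each, define $Y$ by*

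$$\hat Y(\xi)=\sum_\nu T_\nu(\xi)\tilde\Delta_\nu(\xi). \tag{12}$$

*For $\delta\in(0,1/2)$, one can compute in $k\log^{O(1)}(kN/\delta)$ operations a sparse $v$ such that, with probability at least $1-\delta$,*

$$\max_{x\in a\mathbb G}\big|v(x)-\psi(\cdot-x)^\top Y\big|\le\|Y\|/\sqrt k+\delta\sum_\nu\|\Delta_\nu\|_1.$$

The proof is in Appendix A. Note that $Y$ need not be sparse or compressible.

**Lemma 2.2.** *After $\tilde O(N)$ preprocessing, given $\Delta$ with at most $k=\tilde O(N)$ nonzero blocks, a randomized subroutine computes in $\tilde O(k)$ operations a sparse $v$ with*

$$\|v-Q\Delta\|_\infty\le\sqrt{L/k}\,\|\Delta\|_Q+L\|\Delta\|_1/k. \tag{13}$$

*Proof.* Each component of $\mathbf\Psi\Delta$ has Fourier transform $\sum_\psi\hat\psi\tilde\Delta_\psi$, where $\Delta_\psi(x)$ is the coefficient of $\psi(\cdot-x)$. So each component of $Y=C\mathbf\Psi\Delta$ has the form (12). Since $C^2\preceq C$, we have $\beta\|Y\|\le\sqrt\beta\|\Delta\|_Q$. Likewise, for $\alpha'=\alpha\beta/(\alpha+\beta)\le\beta$, we have $\alpha'\|A\Delta\|\le\sqrt\beta\|\Delta\|_Q$.

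Apply Lemma 2.1 to every generator for the first term of (11), and (5) for the second. Enlarging $k$ by a constant factor and taking $\delta$ at most a small multiple of $1/k$ gives (13). ∎

### C. Greedy shrinkage

Fix $t$, and write $q=q_t$ and $\Phi=\Phi_t$. Let $\operatorname{shrink}(z)=\max\{\|z\|-1/L,0\}\,z/\|z\|$, with $\operatorname{shrink}(0)=0$. For an estimate $\gamma$ of $\nabla q(w)$, the shrinkage step at block $i$ is

$$s_i(w,\gamma)=\operatorname{shrink}\Big(w_i-\frac{\gamma_i+\mu\nabla_i\phi(w)-\mu\nabla_i\phi(w_{t-1})}L\Big)-w_i.$$

It depends on $(w,\gamma)$ only through $(w_i,\gamma_i)$, and is $(1/L)$-Lipschitz in $\gamma_i$.

Let $J=\lceil\log_2(2M)\rceil$ and let $\theta>0$ be a threshold. The following recursion either returns an increment or *halts*, which ends all pending calls.

**Algorithm 2:** $\operatorname{Sweep}(j,w,\gamma)$.

1) Suppose $j=0$. If some $s_i=s_i(w,\gamma)$ has $L\|s_i\|>\theta$, return the vector equal to $\theta s_i/(L\|s_i\|)$ in one such block and zero elsewhere. Otherwise halt at $w$.
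2) Suppose $j\ge1$. Set $\Delta=\operatorname{Sweep}(j-1,w,\gamma)$, and compute $v\approx Q\Delta$ by Lemma 2.2 with $k=(12J)^22^j$.
3) If $\langle v,\Delta\rangle\ge3\cdot2^j\theta^2/L$, return $\Delta/2$.
4) Otherwise return $\Delta+\operatorname{Sweep}(j-1,w+\Delta,\gamma+v)$.

The subproblem (10) is solved by continuation on $\theta$.

**Algorithm 3:** Initialize $w=w_{t-1}$ and $\theta=\mu$.

1) Repeat $w\leftarrow w+\operatorname{Sweep}(J,w,\nabla q(w))$ until a call halts, say at $w'$.
2) Take the full shrinkage step $w\leftarrow w'+s(w',\nabla q(w'))$.
3) If $4\theta\sqrt M\le1/(16T)$, output $w$. Otherwise halve $\theta$ and go to Step 1.

## III. Convergence analysis

The first lemma shows that one sweep achieves the guaranteed decrease of $2^J\ge M$ greedy steps.

**Lemma 3.1.** *Suppose that $0\le j\le J$ and $\|\gamma-\nabla q(w)\|_\infty\le(J-j)\theta/(4J)$. Then $\operatorname{Sweep}(j,w,\gamma)$ does one of the following.*

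1) *It halts at a point $w'$ with $\Phi(w')\le\Phi(w)$ and $L\|s(w',\nabla q(w'))\|_\infty\le2\theta$.*
2) *It returns $\Delta$ with at most $2^j$ nonzero blocks, $\|\Delta\|_1\le2^j\theta/L$, and*
$$\Phi(w+\Delta)\le\Phi(w)-2^j\theta^2/(4L).$$

*A call with $j=J$ costs $\tilde O(N)$ operations.*

*Proof.* Let $j=0$. The gradient error is at most $\theta/4$, so assertion 1 holds if the call halts. Otherwise let $s_i$ be the selected step, and put $z=\gamma_i+\mu\nabla_i\phi(w)-\mu\nabla_i\phi(w_{t-1})$. The vector $-z-Ls_i$ is a subgradient of the norm at $w_i+s_i$. Therefore

$$\langle z,s_i\rangle+\|w_i+s_i\|-\|w_i\|\le-L\|s_i\|^2.$$

The increment is the fraction $\theta/(L\|s_i\|)<1$ of $s_i$. By convexity, the same expression for the increment is at most $-\theta\|s_i\|\le-\theta^2/L$. The gradient error adds at most $\theta^2/(4L)$ to the change in $\Phi$, and the second order term adds at most $\theta^2/(2L)$. This proves assertion 2.

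Let $j\ge1$ and argue by induction. If the first recursive call halts, assertion 1 holds. Otherwise put $\sigma=2^j\theta^2/L$ and $x=\|\Delta\|_Q^2/\sigma$. By (13) and the bound on $\|\Delta\|_1$,

$$\|v-Q\Delta\|_\infty\le\frac{\theta(\sqrt x+1)}{12J},\qquad\Big|\frac{\langle v,\Delta\rangle}\sigma-x\Big|\le\frac{\sqrt x+1}{12}. \tag{14}$$

If the test in Step 3 succeeds, then (14) forces $x\ge2$. Since $q$ is quadratic and $\Phi-q$ is convex,

$$\Phi(w+\Delta/2)\le\frac{\Phi(w)+\Phi(w+\Delta)}2-\frac{\|\Delta\|_Q^2}8\le\Phi(w)-\frac\sigma4,$$

which gives assertion 2.

If the test fails, then (14) forces $x\le4$, and hence $\|v-Q\Delta\|_\infty\le\theta/(4J)$. As $\nabla q(w+\Delta)=\nabla q(w)+Q\Delta$, the second call satisfies the hypothesis at level $j-1$. If it halts, assertion 1 holds. If it returns, adding the two guarantees gives assertion 2.

To bound the cost, store $w$ and $\gamma$ in global arrays, with a doubly linked list of the blocks for which $L\|s_i\|>\theta$. Changing one block costs $O(1)$, and the changes made in Step 4 are undone on return. A call at level $j$ then costs $\tilde O(2^j)$ apart from its recursive calls. There are at most $2^{J-j}$ such calls, so the total is $\tilde O(2^J)=\tilde O(N)$. ∎

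**Lemma 3.2.** *Suppose that $T=\tilde O(\mu/\epsilon)$, $\|w_{t-1}\|_1=\tilde O(1)$ and $\Phi_t(w_{t-1})=\tilde O(\mu)$. Then Algorithm 3 carries out Step 1 of Algorithm 1 in $\tilde O(N)$ operations.*

*Proof.* Let $s=w-w'$ be the step taken in Step 2, and let $F$ be the smooth part of $\Phi$. The vector $-\nabla F(w')-Ls$ is a subgradient of $\|\cdot\|_1$ at $w$. Convexity and $L$-smoothness of $F$ give, for every $z$,

$$\Phi(w)-\Phi(z)\le L\langle s,z-w\rangle+\frac L2\|s\|^2\le2\theta\|w-z\|_1+\frac{2M\theta^2}L. \tag{15}$$

The first inequality with $z=w'$ shows that Step 2 does not increase $\Phi$. Neither does Step 1.

Thus the iterates and the minimizer $w^\circ$ of $\Phi$ lie in the set $\{\Phi\le\Phi(w_{t-1})\}$. On this set $B(w,w_{t-1})=\tilde O(1)$, so $\|w\|_1=\tilde O(1)$ by (8). Put $G(w)=\Phi(w)-\Phi(w^\circ)$. Since $\Phi-\mu\phi$ is convex, $G(w)\ge\mu B(w,w^\circ)$. By (7),

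$$\|w-w^\circ\|_1^2\le\tilde O(1)\,G(w)/\mu.$$

Insert this in (15) with $z=w^\circ$ and use $L=3\mu M$. We find that $G=\tilde O(\theta^2/\mu)$ at the end of the stage with threshold $\theta$. Consequently every stage starts with $G=\tilde O(\theta^2/\mu)$. For the first stage this is the hypothesis.

By Lemma 3.1, each sweep that does not halt lowers $G$ by at least $M\theta^2/(4L)=\theta^2/(12\mu)$. A stage therefore has $\tilde O(1)$ sweeps, and there are $O(\log(\mu MT))$ stages. At termination, $\nabla F(w)-\nabla F(w')-Ls$ belongs to $\partial\Phi(w)$ and has norm at most $2L\|s\|\le4\theta\sqrt M\le1/(16T)$. ∎

We now return to the original units.

**Theorem 3.3.** *Under the assumptions of Section II-A, let $0<E(u_0)<\infty$ and $\epsilon\in(0,1)$. Algorithm 1 with a suitable $T=\tilde O(\mu/\epsilon)$ returns $u$ with $E(u)\le E^*+\epsilon E(u_0)$ in*

$$\tilde O\Big(\big(N+\sqrt{\alpha NE(u_0)}\big)/\epsilon\Big)$$

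*operations.*

The proof is in Appendix B.

*Proof of Theorem 1.1.* We first find a crude starting point. Write $(\hat b_l(\xi))_l=K(\xi)z_\xi+b_\xi^\perp$, with $z_\xi\in\mathbb C$ and $K(\xi)^\top b_\xi^\perp=0$, and let

$$S(u)=\sum_\xi\Big(\|K(\xi)\|\,|\hat u(\xi)-z_\xi|+\|b^\perp_\xi\|\Big).$$

By Parseval's identity, $\|H(u)\|\le S(u)\le\sqrt{2N}\|H(u)\|$. Also $\|H(u)\|\le\|H(u)\|_1\le\sqrt M\|H(u)\|$. A minimizer $u_0$ of $S+g$ is found by one scalar shrinkage per frequency, and it satisfies $E(u_0)\le\sqrt{2NM}\,E^*$.

Apply Theorem 3.3 repeatedly with $\alpha=0$ and accuracy $1/4$, stopping if the objective becomes zero. Each run gives $E_{\rm new}\le E^*+E_{\rm old}/4$. After $O(\log N)$ runs the objective is at most $2E^*$. A last run with accuracy $\epsilon/2$ gives an $\epsilon$-solution.

For (1), take the two difference filters with the pixel basis, paired into blocks, and $\tau$ times the identity filter with the Haar basis. ∎

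## IV. Other data and comparison with RecPF

### A. Real images and DCT data

Suppose that (1) is restricted to real images and is feasible. Average the data term over $u$ and its complex conjugate. The result has the form of $g$ in (3), plus a nonnegative constant, and it is unchanged on real images. Dropping the constant only strengthens a relative error guarantee. The new objective is convex and invariant under conjugation, so the real part of an $\epsilon$-solution is an $\epsilon$-solution of the real problem.

For DCT data and symmetric boundary conditions, work on $\mathbb Z_{2n}^2$, with the four symmetries generated by the reflections $x_r\mapsto-1-x_r$. As regularizer take the sum of the regularizers of the four reflected quadrants, plus the absolute differences across the mirror lines. Every finite difference occurs in exactly one block, and the Haar bases of the quadrants together form an admissible basis. So this regularizer has the form $\|H(\cdot)\|_1$.

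Each DCT coefficient of $u$ is a fixed nonzero multiple of a Fourier coefficient of its even extension. Express four times the data term in this way, and average it over the symmetries. Up to a nonnegative constant, the result again has the form of $g$. The new objective is invariant under the symmetries and equals $4E(u)$ on even extensions. Averaging an $\epsilon$-solution over the symmetries therefore solves the DCT problem within the bound of Theorem 1.1.

### B. Off-grid and multi-coil data

*Proof of Theorem 1.2.* Let $H(u)=(Du;\tau\Psi^\top u)$. If $z$ denotes the wavelet part of $w$, put $Aw=A_0\Psi z$. With $\alpha=\lambda/\tau^2$ and $y=\tau f$, the objective is (4), and $\|A\|\le1$.

Extend images by zero to $\mathbb Z_{4n}^2$, and regard $\kappa|_{[-2n,2n)^2}$ as a function on this group. On $[0,n)^2$,

$$A_0^\top A_0u=\sum_c\overline{S_c}\,\big(\kappa*(S_cu)\big).$$

So $A^\top A$ can be applied in $\tilde O(N)$ operations. We next verify (5).

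For any fixed $c_0$, there is a trigonometric polynomial $W$ of period $4n$ and degree $O(\log N)$ with $0\le W\le1$, such that $W\ge1-N^{-c_0}$ on $[0,n)^2$ and $W\le N^{-c_0}$ outside $[-n,2n)^2$. To construct it in one variable, take the probability that a majority of $C_1\log N$ independent coins show heads, each with probability $\cos^2(\pi(x-n/2)/(4n))$. This last number exceeds $0.85$ on $[0,n]$ and is below $0.15$ on $[2n,3n]$, so Hoeffding's inequality applies. Multiply two such factors.

For $u=\Psi\Delta_z$, where $\Delta_z$ is the wavelet part of $\Delta$, define

$$Y=W\sum_c\overline{S_c}\,\big(\kappa*(S_cu)\big).$$

The square $[-n,2n)^2$ consists of nine translates of $[0,n)^2$. On each of them, $\kappa*(S_cu)$ is $F_\omega^\top$ applied to $F_\omega(S_cu)$ with modified phases, so its norm there is at most $\|F_\omega(S_cu)\|$. Also $|\kappa|\le\kappa(0)\le1$. Hence

$$\|Y\|\le3\|A\Delta\|+N^{O(1)-c_0}\|\Delta\|_1,$$

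and $Y$ agrees with $A_0^\top A_0u$ on $[0,n)^2$ up to an error of norm $N^{-c_0}\|\Delta\|_1$.

Multiplication by $W$, $S_c$ or $\overline{S_c}$ produces $\log^{O(1)}N$ frequency shifts. A shift of $\tilde\Delta_\psi$ is the transform of a modulation of $\Delta_\psi$, which is equally sparse. Thus $Y$ has the form (12). The zero-extended Haar functions satisfy (2) on $\mathbb Z_{4n}^2$ by the estimate of Section I-B. Lemma 2.1, with $c_0$ large, now gives (5) for all $k=\tilde O(N)$.

It remains to obtain relative accuracy, which we do by continuation on $\lambda$. Indicate the weight by a subscript, so that $E_\lambda\le E_{2\lambda}\le2E_\lambda$. Choose the least $j\ge0$ such that $\lambda'=2^{-j}\lambda$ satisfies $\lambda'\|f\|\le\tau$. Then $u=0$ minimizes $E_{\lambda'}$. If $j>0$, then

$$E^*\ge\min_{t\ge0}\Big\{\tau t+\frac\lambda2(\|f\|-t)_+^2\Big\}\ge\frac{\tau\|f\|}2,$$

so $j=O(\log(2+\chi N))$.

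A point within a factor two of the optimum is within a factor four after the weight is doubled. One run of Theorem 3.3 with accuracy $1/4$ restores the factor two. After $j$ doublings, make a last run with accuracy $\epsilon/2$. Every run has $\alpha E(u_0)\le4\chi N$, which gives the stated cost. ∎

### C. Comparison with RecPF

For $\tau=0$ and $\lambda=\infty$, an iteration of the penalty method of [22] shrinks $Du^k$ with threshold $1/\beta_k$ to obtain $w^k$. It then chooses $u^{k+1}$ to minimize $\|Du-w^k\|$ subject to the data. No choice of the penalties makes this method nearly linear.

**Proposition 4.1.** *For all sufficiently large $n$, there is an instance of (1) with $\tau=0$ and $\lambda=\infty$ on which RecPF, started from $u^0=0$, needs at least $c\,N/\log N$ iterations to reach $E(u^k)\le2E^*$. Here $c>0$ is an absolute constant and the penalties $\beta_k>0$ are arbitrary.*

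*Proof.* By Hoeffding's inequality for random frequencies, there are $\xi_1,\dots,\xi_m$, with $m=O(\log N)$, such that $\zeta(x)=m^{-1}\sum_j\cos(2\pi\xi_j\cdot x/n)$ satisfies $|\zeta(x)|\le1/20$ for all $x\ne0$. Let $\Omega=\{0,\pm\xi_1,\dots,\pm\xi_m\}$, and take the data from the unit impulse $\bar u$ at the origin. Then $E^*\le\mathrm{TV}(\bar u)=2+\sqrt2$.

Let $D^{(1)}$ be the horizontal difference. The spectrum of $\zeta$ lies in $\Omega$, so every feasible $u$ satisfies

$$\frac{19}{20}\le|\langle\zeta,D^{(1)}\bar u\rangle|=|\langle\zeta,D^{(1)}u\rangle|\le|D^{(1)}u(0)|+\frac{\mathrm{TV}(u)}{20}.$$

Thus $E(u)\le2E^*<7$ implies $\|Du\|\ge3/5$.

Let $u^\Omega$ be the zero-filled reconstruction. The Fourier transform of $Du^{k+1}$ equals that of $Du^\Omega$ on $\Omega$. Off $\Omega$ it is an orthogonal projection of the transform of $w^k$. Since $\|w^k\|\le\|Du^k\|$,

$$\|Du^{k+1}\|^2\le\|Du^\Omega\|^2+\|Du^k\|^2\le8|\Omega|/N+\|Du^k\|^2.$$

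Hence $\|Du^k\|^2\le8k|\Omega|/N$, and the claim follows. ∎

## V. Conclusion

For the Haar basis and square images of dyadic side, the TVL1-L2 model can be solved to fixed relative accuracy in time nearly linear in the size of the image, for every mask and all data. This is optimal up to logarithmic factors when the image is written out, whereas RecPF can need quadratic time. The method also applies to off-grid and multi-coil data, with the extra factor $\sqrt{1+\chi}$.

The guarantees concern the objective value and exact arithmetic. We have not optimized the logarithmic factors or run numerical experiments, and we make no claim about speed at clinical image sizes. We leave open whether the factor $1/\epsilon$ can be improved and whether randomization is necessary.

## Appendix A: Proof of Lemma 2.1

In this appendix, $\tilde O$ hides powers of $\log(kN/\delta)$.

*Step 1: Gridding.* Let $s$ be real and $|\omega|\le1/4$. Interpolate the function $z\mapsto e(-\omega z)$ at $2p$ consecutive integers, with $s$ between the middle two. The Lagrange weights at $s$ have modulus at most one, and the nodal polynomial at $s$ has modulus at most $4^{-p}(2p)!$. The error at $s$ is therefore at most $(\pi/4)^{2p}$.

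Take tensor products, with $p=O(\log(1/\delta'))$. Consider a sum $\sum_{j\le k}c_je(-t\cdot s_j)$ with arbitrary nodes $s_j\in\mathbb R^d$, and an integer $m'\ge1$. For all integer vectors $t$ with $|t|_\infty\le m'/4$, the sum can be replaced by one with $k(2p)^d$ nodes in $\mathbb Z^d/m'$. The error is at most $\delta'\sum|c_j|$, and the total weight grows by at most $(2p)^d$. One FFT of size $m'^d$ then evaluates it at all such $t$. We take $\delta'=(\delta/(kN))^{C_1}$ with $C_1$ large.

*Step 2: Reduction to pixels.* We have

$$\psi(\cdot-x)^\top Y=\sum_\xi\hat Y(\xi)\overline{\hat\psi(\xi)}\,e(\xi\cdot x/n).$$

Assign $\xi$ to the least $n'\in\{n/a,2n/a,\dots,n\}$ with $|\xi|_\infty\le n'/4$, or to $n'=n$ if there is none. The frequencies assigned to $n'$ are distinct modulo $n'$ and satisfy $n/a+|\xi|_\infty\ge n'/8$.

On $\mathbb Z_{n'}^d$, define $\zeta=\hat Y\overline{\hat\psi}$ at these frequencies and $\zeta=0$ elsewhere. Put $Z(z)=\sum_\xi\zeta(\xi)e(\xi\cdot z/n')$. By (2),

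$$\|Z\|^2=n'^d\sum_\xi|\zeta(\xi)|^2=O(\|Y\|^2).$$

For $x\in a\mathbb G$, the point $xn'/n$ is integral, and $\psi(\cdot-x)^\top Y$ is the sum over $n'$ of the values $Z(xn'/n)$. After adjusting $k$ and $\delta$ by logarithmic factors, it suffices to approximate each $Z$ uniformly within

$$\epsilon_0=\|Z\|/\sqrt k+\delta\sum_\nu\|\Delta_\nu\|_1.$$

*Step 3: Hashing.* Let $m$ be the least power of two with $m^d\ge C_2k\log N$, where $C_2$ is a large constant. Put

$$\Gamma(s)=\prod_{r=1}^d\Big(\frac1m\sum_{i=0}^{m-1}e(is_r)\Big)^d=\sum_{t\in[0,dm)^d}\Gamma_t\,e(t\cdot s).$$

The coefficients $\Gamma_t$ are nonnegative and sum to one. Choose $R\in GL_d(\mathbb Z_{n'})$ and $\eta\in\mathbb Z_{n'}^d$ uniformly and independently. For $j\in\mathbb Z_m^d$, define

$$\begin{aligned}U_\eta(j)&=n'^d\sum_t\Gamma_t\,\zeta(\eta+R^\top t)\,e(t\cdot j/m)\\&=\sum_zZ(z)\,e(-\eta\cdot z/n')\,\Gamma(j/m-Rz/n').\end{aligned} \tag{16}$$

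These values can be computed in $\tilde O(k)$ operations. At the frequencies assigned to $n'$, each $\tilde\Delta_\nu$ is a combination of $\tilde O(k)$ characters of $\mathbb Z_{n'}^d$. This is exact if $n'=n$, and holds up to the error of Step 1 otherwise. Substituting $\eta+R^\top t$ gives an exponential sum in $t$, which Step 1 evaluates. Table lookups then give $\zeta(\eta+R^\top t)$, and an FFT gives all $U_\eta(j)$. By the choice of $\delta'$, the total error is at most an arbitrarily small constant times $\epsilon_0$.

Fix $x\in\mathbb Z_{n'}^d$. Choose $j(x)$ so that $s_x=j(x)/m-Rx/n'$ has all coordinates within $1/(2m)$ of an integer. Then $|\Gamma(s_x)|\ge(2/\pi)^{d^2}$.

For $z\ne x$, let $o$ be the order of $z-x$ in $\mathbb Z_{n'}^d$. The group $GL_d(\mathbb Z_{n'})$ acts transitively on the elements of order $o$. So $s=R(z-x)/n'$ is uniform among the points of order $o$ in $(o^{-1}\mathbb Z/\mathbb Z)^d$, of which there are at least $o^d/2$. Moreover,

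$$|\Gamma(s_x-s)|^2\le\prod_r\min\big\{1,(m\operatorname{dist}(s_r,\mathbb Z))^{-2d}\big\}.$$

The sum of the right side over all nonzero points of this grid is at most $(1+\sigma)^d-1$, where

$$\sigma=2\sum_{i\ge1}\min\{1,(o/(mi))^{2d}\}.$$

We have $\sigma=O(o/m)$ if $o\ge m$, and $\sigma=O((o/m)^{2d})$ if $o<m$. In both cases the sum is $O((o/m)^d)$, so $\mathbb E|\Gamma(s_x-s)|^2=O(m^{-d})$. Averaging over $\eta$ removes the cross terms in (16), and we obtain

$$\mathbb E\big|U_\eta(j(x))-Z(x)e(-\eta\cdot x/n')\Gamma(s_x)\big|^2=O(\|Z\|^2/m^d). \tag{17}$$

*Step 4: Location and estimation.* With the same $R$, compute (16) for $\eta$ and for the shifts $\eta+2^i\mathbf e_r$, where $0\le i<\log_2n'$ and $\mathbf e_r$ runs over the coordinate vectors. Each shift is uniformly distributed. Fix $x$. By (17), Chebyshev's inequality and the choice of $m$, with probability at least $0.9$ all these computed values at $j(x)$ differ from their main terms by at most $|\Gamma(s_x)|\epsilon_0/10$.

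On this event, $U_\eta(j(x))e(\eta\cdot x/n')/\Gamma(s_x)$ is within $\epsilon_0/10$ of $Z(x)$. If also $|Z(x)|>\epsilon_0$, then the ratios $U_{\eta+2^i\mathbf e_r}(j(x))/U_\eta(j(x))$ give the phases $e(-2^ix_r/n')$ with angular error below $\pi/4$. Taking $i$ in decreasing order determines the binary digits of $x_r$, starting with the least significant. Apply this decoding to every $j$, which produces at most $m^d$ candidate positions.

Repeat the experiment independently $O(\log(N/\delta))$ times. By Hoeffding's inequality and a union bound over $x$, both of the following hold with probability at least $1-\delta$:

1) Every $x$ with $|Z(x)|>\epsilon_0$ is a candidate in some repetition.
2) For every $x$, the median of its estimates, taken separately in the real and imaginary parts, is within $\epsilon_0$ of $Z(x)$.

Output these medians at the candidates and zero elsewhere. This requires no knowledge of $\epsilon_0$, costs $\tilde O(k)$ operations, and has uniform error at most $\epsilon_0$. ∎

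## Appendix B: Proof of Theorem 3.3

We use the scaling $E(u_0)=1$. Put $w^*=H(u^*)$ and $\Lambda=\sqrt{M+\alpha}$. Then $E^*\le1$, $\|w^*\|_1\le1$, $\|w_0\|_1\le1$ and $\Lambda^2=\mu\beta$.

*Step 1: The cost of infeasibility.* For a triple $(w,u,r)$, let $\rho=\|c(w,u,r)\|$. Then $\|H(u)-w\|_1\le\sqrt M\rho$ and $\|AH(u)-r\|\le\sqrt2\rho$. If $P\le2$, then $\alpha\|r-y\|\le2\sqrt\alpha$. Expanding the last term of (4) gives

$$E(u)\le P+(\sqrt M+\sqrt{8\alpha})\rho+\alpha\rho^2\le P+3\Lambda\rho+\Lambda^2\rho^2. \tag{18}$$

Consequently every triple satisfies

$$P\ge E^*-4\Lambda\rho. \tag{19}$$

Indeed, this is immediate if $P\ge E^*$ or $\Lambda\rho\ge1$, and otherwise it follows from (18).

*Step 2: One iteration.* Let $P_t$ and $c_t$ be the values of $P$ and $c$ at $(w_t,u_t,r_t)$. By the optimality conditions in Algorithm 1, this triple minimizes the convex function

$$P(w,u,r)+\langle p_t,c(w,u,r)\rangle+\langle\mu\nabla\phi(w_t)-\mu\nabla\phi(w_{t-1})-e_t,\,w\rangle.$$

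Compare it with $(w^*,u^*,Aw^*)$, and use

$$\langle\nabla\phi(w_t)-\nabla\phi(w_{t-1}),w^*-w_t\rangle\le B(w^*,w_{t-1})-B(w^*,w_t),$$

$$\langle p_t,c_t\rangle\ge\frac{\|p_t\|^2-\|p_{t-1}\|^2}{2\beta}.$$

With $V_t=\mu B(w^*,w_t)+\|p_t\|^2/(2\beta)$, we obtain

$$P_t-E^*+V_t-V_{t-1}\le\langle e_t,w_t-w^*\rangle\le\frac{4V_t+3}{16T}, \tag{20}$$

where the last inequality uses (8) and $\mu\ge1$. Moreover,

$$V_0\le\mu\langle\nabla\phi(w^*)-\nabla\phi(w_0),w^*-w_0\rangle\le4\mu\log(1+M).$$

*Step 3: Uniform bounds.* Suppose that $t'\le T$ iterations have been completed, and let $V=\max_{t\le t'}V_t$. For $1\le t\le t'$, let $\bar P_t$ be the value of $P$ at the average of the first $t$ triples. Since $c$ is affine, this average has $\rho=\|p_t\|/(\beta t)$. Summing (20) and using convexity,

$$t(\bar P_t-E^*)+V_t\le V_0+V/4+1. \tag{21}$$

By (19),

$$t(\bar P_t-E^*)\ge-\frac{4\Lambda\|p_t\|}\beta\ge-\frac{\|p_t\|^2}{4\beta}-16\mu\ge-\frac{V_t}2-16\mu.$$

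Thus $V_t/2\le V_0+V/4+16\mu+1$ for all $t\le t'$, and

$$V\le4V_0+64\mu+4=O(\mu\log(1+M)). \tag{22}$$

*Step 4: Cost of an iteration.* Apply (22) with $t'=t-1$. By (8), $\|w_{t-1}\|_1=\tilde O(1)$. Also $P_{t-1}=\tilde O(\mu)$, by (20) if $t\ge2$ and because $P_0=1$ if $t=1$. Put $p_{-1}=0$ and insert $(u_{t-1},r_{t-1})$ in (9). This gives

$$\Phi_t(w_{t-1})\le P_{t-1}+\frac{\|2p_{t-1}-p_{t-2}\|^2}{2\beta}=\tilde O(\mu).$$

These bounds are uniform in $t$. By Lemma 3.2 and induction, every iteration is completed in $\tilde O(N)$ operations.

*Step 5: Accuracy.* By (21) and (22), $\bar P_T\le E^*+O(\mu\log(1+M)/T)$. For the final average,

$$\Lambda\rho=\frac{\Lambda\|p_T\|}{\beta T}\le\frac{\sqrt{2\mu V}}T=O\Big(\frac{\mu\log(1+M)}T\Big).$$

Choose $T=\lceil C_3\mu\log(1+M)/\epsilon\rceil$ with $C_3$ a large constant. Then $\bar P_T\le2$, and (18) shows that the output has objective at most $E^*+\epsilon$. The total cost is $\tilde O(N\mu/\epsilon)$. In the original units $\mu=\sqrt{1+\alpha E(u_0)/M}$, which gives the stated bound. ∎
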